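# How far Koopman eigenfunction predictors are from optimal in the uniform norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Korda and Mezić build linear predictors from Koopman eigenfunctions whose eigenvalues and boundary functions are free design parameters. We ask how much other predictors can gain. Errors are measured uniformly over $M$ sampling instants and over a compact forward-invariant set of initial conditions, for a continuous scalar observable.

Without control, the gain is at most polylogarithmic. If a predictor with $N$ arbitrary features and an arbitrary time-dependent linear readout has error $\varepsilon$, then $O_\delta(N\log^6M)$ eigenfunctions achieve error $(1+\delta)\varepsilon$. At fixed relative accuracy, $O(N^4\log M)$ eigenfunctions achieve error $5\varepsilon$, and a quadratic vector field shows that this power of $\log M$ is optimal.

With control, the gain can be exponential. We give stable linear systems of dimension $M$ for which $O(\log^3M)$ eigenfunctions suffice. Any procedure that selects the eigenfunctions from the uncontrolled system alone, as that of Korda and Mezić does, needs $\Omega(M/\log^3M)$ of them on one of these systems, even if it is allowed a fixed multiple of the error.

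## 1 Introduction

A lifted linear predictor replaces a nonlinear system by a linear one of higher dimension, so that linear estimation and control methods apply [2]. Korda and Mezić [1] construct the lifting from Koopman eigenfunctions. On the trajectories leaving a non-recurrent set, any complex number and any boundary function define an eigenfunction (see also [3]). They prove that these eigenfunctions span a dense subspace, and they ask how the eigenvalues and boundary functions should be selected for the fastest convergence. For controlled systems they proceed in two steps: the eigenfunctions are fitted to uncontrolled data, and the input matrix is fitted afterwards.

This design contains two restrictions. First, the dependence on time must be exponential, which multi-step predictors [4] and predictors based on principal components do not require. Second, the eigenvalues are fixed before the effect of the input is seen. We quantify the cost of both restrictions for the uniform error at the sampling instants.

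The first restriction costs little. For every continuous system on a compact forward-invariant set and every continuous scalar observable, optimally chosen eigenfunctions reach the error of any predictor with a linear readout up to a factor $1+\delta$. The dimension grows by a factor that is polylogarithmic in the horizon and bounded independently of the accuracy (Theorem 1). Read in reverse, this is a lower bound for all such predictors. Some overhead is unavoidable: for one quadratic vector field, at fixed accuracy, $O((\log\log M)^3)$ features suffice, while every time-invariant predictor needs dimension $\Omega(\log M)$ (Theorem 2).

The second restriction can raise the required dimension from polylogarithmic to nearly linear in the horizon (Theorem 3). The examples are high-dimensional linear systems. The loss occurs even though the uncontrolled data include every state that the input can reach from rest.

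The closest earlier results concern structured low-rank approximation in Hilbert space norms. The theorem of Adamyan, Arov and Krein [5] treats infinite Hankel operators in the operator norm. Kapralov et al. [6] approximate positive semidefinite Toeplitz matrices in the Frobenius norm, with a polylogarithmic loss in rank and a small additive error. Kapralov, Musco and Sheth [7] treat finite positive semidefinite Hankel matrices. Theorem 1 assumes no positivity, concerns the uniform error and has no additive term.

The periodic version of Theorem 1 compares Kolmogorov widths with the trigonometric widths of Ismagilov [8], a comparison studied for particular smoothness classes in, for example, [9]. For the translates of one periodic function, John's theorem and the frequency sampling of [10] give such a comparison with an additive error. The dimension then grows as the inverse square of that error. Lemma 2 removes this dependence. Other borrowed tools are credited where they are used.

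**Notation.** We write $a\lesssim b$ or $a=O(b)$ when the implied constant is absolute. Sampled time intervals consist of integers. The pairing $\langle z,y\rangle=\sum_tz_ty(t)$ is bilinear. A set is *within $\varepsilon$* of a subspace $V$ if each of its elements has distance at most $\varepsilon$ from $V$ in the maximum norm. We use the duality formula
$$\operatorname{dist}_\infty(y,V)=\max\{|\langle z,y\rangle| : z\in V^\perp,\ \|z\|_1\le1\}.\tag{1}$$

## 2 Eigenfunctions and linear predictors

Let $X\subset\mathbb R^n$ be compact, and let $S:X\to X$ and $h:X\to\mathbb C$ be continuous. The map $S$ is typically the flow over one sampling period, which we normalize to one. Fix a horizon $M\ge2$ and put $y_x(t)=h(S^tx)$.

A *linear-readout predictor* of dimension $N$ has the form
$$\hat y_x(t)=\sum_{j=1}^Nc_j(t)\,g_j(x),\tag{2}$$
with arbitrary complex functions $c_j$ and $g_j$. Its *error* is
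$$\sup_{x\in X}\ \max_{0\le t<M}|y_x(t)-\hat y_x(t)|.$$
Let $N_{\rm lin}(M,\varepsilon)$ be the least dimension for which the error can be at most $\varepsilon$. Clearly $N_{\rm lin}\le M$. This class includes all time-varying linear systems with any lifting. It also includes the *time-invariant* predictors $CA^tg(x)$, and hence those built from generalized eigenfunctions.

**Eigenfunctions.** Define $N_{\rm eig}(M,\varepsilon)$ in the same way, now requiring $c_j(t)=e^{\lambda_jt}$ and $g_j$ continuous. If $\Gamma\subset X$ is non-recurrent over the horizon, then
$$\phi_j(S^tx)=e^{\lambda_jt}g_j(x),\qquad x\in\Gamma,$$
are the eigenfunctions of [1]. The error of (2) bounds $|h-\sum_j\phi_j|$ on all sampled trajectories starting in $\Gamma$.

**Goals.** We have $N_{\rm lin}\le N_{\rm eig}$, and we seek a reverse inequality. Forward invariance of $X$ is essential for this, since a single trajectory is always of the form (2) with $N=1$. Section 3 solves the periodic problem, Section 4 the general one, and Section 5 adds control.

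## 3 Translation-invariant sets and characters

In this section $G=\mathbb Z/P\mathbb Z$, the letter $\chi$ denotes a character of $G$, and $\hat z(\chi)=\langle z,\chi\rangle$. We begin with a classical fact of Kiefer and Wolfowitz [11].

**Lemma 1.** *Let $\mathcal B$ be a nonempty compact subset of a complex vector space of dimension at most $N$. There is a finitely supported probability measure $\nu$ on $\mathcal B$ such that $\max_{\mathcal B}|\ell|^2\le N\int|\ell|^2d\nu$ for every linear functional $\ell$.*

**Proof:** We may assume that $\mathcal B$ spans the space. Choose $\nu$ to maximize the determinant of $\Sigma=\int ff^*d\nu(f)$. By Carathéodory's theorem it can be finitely supported. Differentiating towards the point mass at $f\in\mathcal B$ gives $f^*\Sigma^{-1}f\le N$, and the Cauchy–Schwarz inequality gives the claim. $\square$

For weights $w(\chi)\ge0$, define
$$D_w=\Big\{y_0+\sum_\chi\sqrt{w(\chi)}\,a_\chi\,\chi\ :\ \|y_0\|_\infty\le1,\ \sum_\chi|a_\chi|^2\le1\Big\}.$$
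This is the dual unit ball of the norm
$$n_w(z)=\|z\|_1+\Big(\sum_\chi w(\chi)|\hat z(\chi)|^2\Big)^{1/2}.$$
The point of the next lemma is that its bound does not depend on the size of $K$.

**Lemma 2.** *Let $K\subset\mathbb C^G$ be bounded, translation-invariant and within $1$ of a subspace $V$ of dimension at most $N$. Then $K\subset D_w$ for some $w$ with*
$$\sum_\chi\frac{w(\chi)}{1+w(\chi)}\le16N.$$

**Proof:** Put $|z|_K=\sup_{y\in K}|\langle z,y\rangle|$. Call $w$ admissible if $K\subset D_w$, or equivalently if $|\cdot|_K\le n_w$. The admissible weights form a nonempty closed set. Choose an admissible $w$ minimizing $\sum_\chi\log(1+w(\chi))$. (This potential is the log-det surrogate for rank of [12].)

For every $z$ and every $z_0\in V^\perp$,
$$|z|_K\le\|z_0\|_1+n_w(z-z_0)\le\|z\|_1+2n_w(z-z_0).$$
By duality, the minimum of $n_w(z-z_0)$ over $z_0\in V^\perp$ equals $\max_{f\in V\cap D_w}|\langle z,f\rangle|$. Lemma 1 therefore gives a probability measure $\nu$ on $V\cap D_w$ such that
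$$|z|_K\le\|z\|_1+\Big(4N\int|\langle z,f\rangle|^2d\nu(f)\Big)^{1/2}\quad\text{for all }z.$$

Average this inequality over the translates of $z$. Both $|z|_K$ and $\|z\|_1$ are unchanged. If $f=\sum f_\chi\chi$, the average of $|\langle z,f\rangle|^2$ is $\sum|f_\chi|^2|\hat z(\chi)|^2$. By Jensen's inequality, the weights
$$w'(\chi)=4N\int|f_\chi|^2d\nu(f)$$
are admissible.

For $f\in D_w$ we have $|f_\chi|^2\le2|(y_0)_\chi|^2+2w(\chi)|a_\chi|^2$. Parseval's identity then gives $\sum|f_\chi|^2/(1+w(\chi))\le4$. By minimality of $w$ and concavity of the logarithm,
$$0\le\sum_\chi\log\frac{1+w'}{1+w}\le\sum_\chi\frac{w'-w}{1+w}\le16N-\sum_\chi\frac{w}{1+w}.\qquad\square$$

We shall keep all characters of large weight and sample the others. The sampling estimate is a one-sided form of the restricted isometry property [13]. We prove it by Maurey's empirical method and the margin argument of [14].

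**Lemma 3.** *Let $\mu$ be a probability measure on a finite set $\Omega$, let $0<\eta\le1/2$, and let $e_t:\Omega\to\mathbb C$, $t\in G$, satisfy $|e_t|\le1$. Suppose that $J$ of these functions form an $\eta/100$-net of the family in the maximum norm. Then there is $\Lambda\subset\Omega$ with*
$$|\Lambda|\lesssim\eta^{-2}\log^2(1/\eta)\log(2J)$$
*such that every $Z=\sum z_te_t$ with $\|z\|_1\le1$ and $Z|_\Lambda=0$ satisfies $\|Z\|_{L^2(\mu)}\le\eta$.*

**Proof:** Put $\beta=\eta^2/100$, and let $\theta$ range over $1/2,1/4,\dots,\theta_0$, where $\eta/4<\theta_0\le\eta/2$.

Up to an error $\eta/100$, the function $Z$ is the expectation of a random function $2ce$, with $c\in\{0,\pm1,\pm i\}$ and $e$ in the net. Let $\tilde Z$ be the mean of $k_\theta=\lceil c_1\theta^{-2}\log(1/\eta)\rceil$ independent copies. For a large absolute constant $c_1$, Hoeffding's inequality gives $|\tilde Z-Z|<\theta/2$ with probability at least $1-\beta$ at each point of $\Omega$. The set $U=\{|\tilde Z|>\theta/2\}$ belongs to a family of at most $(5J)^{k_\theta}$ sets that does not depend on $Z$.

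Draw $m$ independent points from $\mu$, with empirical measure $\mu_m$, and put $\alpha_\theta=16k_\theta\log(5J)/m$. By Chernoff's bound, a fixed set $U$ violates
$$\mu(U)\le2\mu_m(U)+\alpha_\theta\tag{3}$$
with probability at most $e^{-m\alpha_\theta/8}=(5J)^{-2k_\theta}$. Since $\sum_\theta(5J)^{-k_\theta}<1$, some sample $\Lambda$ satisfies (3) for every $\theta$ and every set in the corresponding family.

Suppose that $Z|_\Lambda=0$. Taking the expectation of (3) over $\tilde Z$ gives $(1-\beta)\mu(|Z|>\theta)\le2\beta+\alpha_\theta$. Since $|Z|\le1$,
$$\int|Z|^2d\mu\le\theta_0^2+\sum_\theta4\theta^2(4\beta+2\alpha_\theta)\le\frac{\eta^2}2+O\Big(\frac{\log^2(1/\eta)\log(2J)}m\Big).$$
This is at most $\eta^2$ for $m$ of the stated size. $\square$

We also need Chang's lemma [15]. *If $U\subset G$ has density $\alpha$ and $0<\theta\le1$, there are $d\lesssim\theta^{-2}\log(e/\alpha)$ characters $\gamma_i$ such that every character whose mean over $U$ has modulus at least $\theta$ is of the form $\prod_i\gamma_i^{s_i}$, with $s_i\in\{-1,0,1\}$.*

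**Proposition 1.** *Let $K\subset\mathbb C^G$ be bounded, translation-invariant and within $\varepsilon>0$ of a subspace $V$ of dimension at most $N$, where $N\ge1$. Let $0<\delta\le1$. Then $K$ is*

*(a) within $(1+\delta)\varepsilon$ of the span of $O(\delta^{-2}N\log^2(2N/\delta)\log(2P))$ characters;*

*(b) within $4\varepsilon$ of the span of $O(N^4)$ characters.*

**Proof:** Scale so that $\varepsilon=1$, take $w$ from Lemma 2, and put $R=\sqrt{32N}$. The set $\Lambda_0=\{w>1\}$ has at most $32N$ elements, and the other weights sum to at most $R^2$.

Let $\Omega$ be a set of characters disjoint from $\Lambda_0$. Apply Lemma 3 with $\mu$ proportional to $w$ on $\Omega$ and $e_t(\chi)=\chi(t)$. By (1) and the Cauchy–Schwarz inequality, the resulting set $\Lambda$ satisfies
$$\operatorname{dist}_\infty\Big(\sum_{\chi\in\Omega}\sqrt{w(\chi)}\,a_\chi\chi,\ \operatorname{span}\Lambda\Big)\le R\eta\qquad\text{whenever }\|a\|_2\le1.\tag{4}$$
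(If $w$ vanishes on $\Omega$, take $\Lambda$ empty.) Part (a) follows with $\Omega$ the complement of $\Lambda_0$, $\eta=\delta/R$ and $J=P$, using the characters $\Lambda_0\cup\Lambda$.

For (b), let $w_0$ equal $w$ off $\Lambda_0$ and zero on $\Lambda_0$. Put $K'=(K+\operatorname{span}\Lambda_0)\cap D_{w_0}$. Since $K\subset K'+\operatorname{span}\Lambda_0$, it suffices to approximate $K'$. This set is translation-invariant, bounded by $R+1$, and within $1$ of $V'=V+\operatorname{span}\Lambda_0$, where $\dim V'\le33N$.

The point evaluations lie in the dual unit ball of $(V',\|\cdot\|_\infty)$. This ball is covered by $O(R)^{66N}$ sets of diameter $1/(4R+8)$. Hence there is $U\subset G$ of density $\alpha$, with $\log(e/\alpha)\lesssim N\log(2N)$, on which every $v\in V'$ with $\|v\|_\infty\le R+2$ oscillates by at most $1/4$. Every $y\in K'$ then oscillates by at most $9/4$ on $U$ and, by invariance, on every translate of $U$. We may assume $0\in U$.

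It follows that $y$ is within $9/4$ of the function $t\mapsto|U|^{-1}\sum_{s\in U}y(t+s)$. That function is within $1$ of
$$\sum_{\chi\notin\Lambda_0}\sqrt{w(\chi)}\,a_\chi m_\chi\,\chi,$$
where $\|a\|_2\le1$ and $m_\chi$ is the mean of $\chi$ over $U$. Put $\eta=1/(4R)$ and $\Omega=\{\chi\notin\Lambda_0:|m_\chi|\ge\eta\}$. The terms outside $\Omega$ contribute at most $1/4$.

Chang's lemma gives $d\lesssim N^2\log(2N)$ generators for $\Omega$. Knowing each $\gamma_i(t)$ to within $\eta/(100d)$ determines $e_t|_\Omega$ to within $\eta/100$. We can therefore take $\log(2J)\lesssim N^2\log^2(2N)$, and (4) holds with $|\Lambda|\lesssim N^3\log^4(2N)\lesssim N^4$. The total error is at most $9/4+1+1/4+1/4<4$. $\square$

## 4 Number of eigenfunctions

### 4.1 Comparison with arbitrary predictors

We first match the dimension exactly, at a polynomial cost in the error. This will make the final overhead independent of $\varepsilon$.

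**Lemma 4.** *If $N_{\rm lin}(M,\varepsilon)=N$, then on $[0,M)$ all trajectories $y_x$ are within $3M^2\varepsilon$ of the span of at most $N$ fixed exponentials.*

**Proof:** Put $h_t=h\circ S^t$. In a predictor (2) of least dimension the $c_j$ are linearly independent on $[0,M)$, so the $g_j$ are bounded. Each $h_t$ with $t<M$ is uniformly within $\varepsilon$ of $W=\operatorname{span}\{g_j\}$.

Lemma 1, applied to the set of trajectories in $\mathbb C^M$, gives a finitely supported probability measure $\nu$ on $X$ with $\|f\|_\infty\le\sqrt M\|f\|_{L^2(\nu)}$ for all $f\in\operatorname{span}\{h_t:t<M\}$. Define
$$r=1-1/M,\qquad\mu=(1-r)\sum_{s\ge0}r^s\,(S^s)_*\nu.$$
Since $\mu\ge\nu/M$, these $f$ satisfy $\|f\|_\infty\le M\|f\|_{L^2(\mu)}$. Since $S_*\mu\le\mu/r$, the Koopman operator $\mathcal Kf=f\circ S$ has norm at most $r^{-1/2}$ on $L^2(\mu)$. Note that $r^{-M/2}\le2$.

Let $\Pi$ be the orthogonal projection onto $W$ in $L^2(\mu)$, and let $A=\Pi\mathcal K|_W$. The vectors $e_t=\Pi h_t-A^t\Pi h$ satisfy
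$$e_0=0,\qquad e_{t+1}=Ae_t+\Pi\mathcal K(h_t-\Pi h_t).$$
Hence $\|e_t\|\le2t\varepsilon$ and $\|h_t-A^t\Pi h\|\le2M\varepsilon$ for $t<M$.

Let $q$ be the characteristic polynomial of $A$. If $q$ divides $\sum_{t<M}z_ts^t$, then $\sum z_tA^t=0$, and so $\|\sum z_th_t\|_\infty\le2M^2\varepsilon\|z\|_1$. These $z$ form the annihilator of the solutions of the recurrence with characteristic polynomial $q$. By (1), each $y_x$ is within $2M^2\varepsilon$ of such a solution.

The initial values of these solutions are bounded uniformly in $x$. We may therefore perturb $q$ to have simple nonzero roots, at an additional error below $M^2\varepsilon$. $\square$

**Theorem 1.** *Let $X,S,h$ be as in Section 2, let $0<\varepsilon<\|h\|_\infty$ and $0<\delta\le1$, and put*
$$N=N_{\rm lin}(M,\varepsilon),\qquad L=\log\big(e+\delta^{-1}\min\{M,\|h\|_\infty/\varepsilon\}\big).$$
*Then*
$$N_{\rm eig}(M,(1+\delta)\varepsilon)\lesssim\delta^{-2}NL^2\log^2(2NL/\delta)\,\log^2M,\tag{5}$$
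$$N_{\rm eig}(M,5\varepsilon)\lesssim N^4L^5\log M.\tag{6}$$
*In particular, every linear-readout predictor with error at most $\varepsilon$ has dimension $\gtrsim N_{\rm eig}(M,2\varepsilon)/\log^6M$.*

**Proof: Step 1.** We reduce the amplitude. Restarting the predictor at times $M$, $2M$ and $3M$ shows that $N_{\rm lin}(4M,\varepsilon)\le4N$.

If $\|h\|_\infty>M\varepsilon$, apply Lemma 4 on the horizon $4M$. Let $E_0$ be the resulting span of exponentials, and let $r_x$ be $y_x$ minus its approximant. Otherwise put $E_0=\{0\}$ and $r_x=y_x$. In both cases $|r_x|\le Y\varepsilon$ on $[0,4M)$, for some $Y\ge1$ with $\log(2Y/\delta)\lesssim L$.

Let $V=\operatorname{span}\{c_j\}+E_0$, so that $\dim V\le5N$. The set $X$ is forward invariant and $E_0$ is shift-invariant. Hence:

(∗) Every window of at most $M$ consecutive values of $r_x$ in $[0,4M)$, shifted to start at time $0$, is within $\varepsilon$ of the restriction of $V$.

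**Step 2.** We construct cutoffs. For fixed $0<a<b<1$, let $Q(s)$ be the probability that a binomial variable with parameters $(d,s)$ is at least $(a+b)d/2$. This polynomial has degree at most $d$ and maps $[0,1]$ increasingly onto $[0,1]$. Put $\beta=\delta/(100Y)$. By Hoeffding's inequality, some $d\lesssim L$ gives
$$Q\le\beta\ \text{ on }[0,a],\qquad Q\ge1-\beta\ \text{ on }[b,1].$$
Only two fixed pairs $(a,b)$ will be used.

**Step 3.** We treat one time scale. Put $\varepsilon'=(1+\delta/2)\varepsilon$ for (5) and $\varepsilon'=4\varepsilon$ for (6). For a power of two $\ell<M$, let $P=4\ell$ and $I_\ell=[\ell/4,2\ell]$, except that $I_1=[0,2]$. We find a set $\Lambda_\ell$ of $P$-periodic exponentials and, for each $x$, a function $p_{x,\ell}$ in their span such that
$$|p_{x,\ell}-r_x|\le\varepsilon'+\beta Y\varepsilon\ \text{ on }I_\ell,\qquad|p_{x,\ell}|\le(Y+4)\varepsilon\ \text{ on }\mathbb Z.\tag{7}$$

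For $\ell\le4$, take the periodic extension of $r_x|_{[0,P)}$. For $\ell\ge8$, put
$$\psi(t)=Q(\sin^2(\pi t/P)),\qquad a=\sin^2(\pi/32),\quad b=\sin^2(\pi/16).$$
This is a trigonometric polynomial of degree at most $d$. It is at least $1-\beta$ on $I_\ell$, and at most $\beta$ within distance $P/32$ of $0$ modulo $P$.

Let $K$ consist of all cyclic translates of the functions $\psi r_x|_{[0,P)}$. Divide $\mathbb Z/P\mathbb Z$ into 32 equal arcs, and consider one translate on one arc. If the translated arc contains $0$, the function is bounded there by $\beta Y\varepsilon\le\varepsilon$. Otherwise it is a translate of $\psi$ times a window covered by (∗).

Thus $K$ is within $\varepsilon$ of a fixed space of dimension at most $32(2d+1)\cdot5N\lesssim NL$. Proposition 1 supplies $\Lambda_\ell$. Taking $p_{x,\ell}$ within $\varepsilon'$ of $\psi r_x$ gives (7).

**Step 4.** We join the scales. Let $\ell_*$ be the largest power of two below $M$. With $a=e^{-2}$ and $b=e^{-1/2}$, put $\theta_\ell(t)=Q(e^{-t/\ell})$ for $1\le\ell<\ell_*$. Also put $\theta_{1/2}=0$ and $\theta_{\ell_*}=1$.

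The functions $\pi_\ell=\theta_\ell-\theta_{\ell/2}$ are nonnegative and sum to one. Each is a combination of at most $2d+1$ exponentials.

Fix $t<M$, so that $t\le2\ell_*$. The $\pi_\ell(t)$ with $t>2\ell$ telescope to at most $\beta$. So do those with $\ell\ge2$ and $t<\ell/4$. By (7),
$$\Big|r_x(t)-\sum_\ell\pi_\ell(t)p_{x,\ell}(t)\Big|\le\varepsilon'+\beta Y\varepsilon+2\beta(2Y+4)\varepsilon<\varepsilon'+\delta\varepsilon/2.$$

Including $E_0$, we have used at most $4N+O(L\log M\,\max_\ell|\Lambda_\ell|)$ exponentials, all independent of $x$. The bounds of Proposition 1 give the counts (5) and (6).

Finally, the last inequality is strict, so coefficients that work at $x$ also work near $x$. A partition of unity on $X$ turns them into continuous functions $g_j$. $\square$

**Selection of boundary functions.** The algorithm of [1] fits the boundary functions by least squares. That choice cannot be imposed in Theorem 1. To see this, recall that by Hoeffding's inequality, $N\lesssim\mu^{-2}\log M$ independent random characters $\chi_i$ of $\mathbb Z/M\mathbb Z$ satisfy, with probability at least $3/4$,
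$$\kappa=\frac1N\sum_{i=1}^N\chi_i,\qquad\kappa(0)=1,\qquad|\kappa(t)|\le\mu\quad(t\ne0).\tag{8}$$

Consider $\dot x=1-x^2$ on $[-1,1]$ with $h=1-x^2$. Its nonzero outputs are $y_\tau(t)=\operatorname{sech}^2(t-\tau)$, whose $\ell^1$ norms are at most $3$. The approximants $\sum_{s<M}y_\tau(s)\kappa(t-s)$ show that $N_{\rm eig}(M,1/2)\lesssim\log M$.

On the other hand, the symmetric matrix $(y_\tau(t))_{0\le t,\tau<M}$ has norm at most $3$. An orthogonal projection $\Pi$ of rank $m$ therefore satisfies $|\sum_\tau(\Pi y_\tau)(\tau)|\le3m$. So least-squares boundary functions need $m\ge M/6$ to reach uniform error $1/2$, whatever the eigenvalues.

### 4.2 The logarithm cannot be removed

Consider the quadratic system
$$\dot z=i(\omega+v)z,\qquad\dot v=-v^2,\qquad\dot\omega=0,\qquad h=\operatorname{Re}z,\tag{9}$$
on the compact forward-invariant set
$$X_k=\{|z|=1,\ \ 0\le v\le1,\ \ \omega\in\{2\pi j/k:0\le j<k\}\}.$$
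Its solutions satisfy $z(t)=z_0e^{i\omega t}(1+v_0t)^i$.

**Theorem 2.** *There are absolute constants $c>0$ and $M_0$ with the following property. For $M\ge M_0$, $1\le k\le M^{1/50}$ and $0<\varepsilon\le1/2$, the system (9) on $X_k$ satisfies*
$$N_{\rm lin}(M,\varepsilon)\lesssim k\,\varepsilon^{-2}\log^3(\varepsilon^{-1}\log M).$$
*Every time-invariant predictor $CA^tg(x)$ with error at most $1/4$ has dimension at least $ck\log M$. Here $A$ is any complex matrix and $g$ is any map.*

**Proof: Step 1.** The upper bound uses frequency sampling [10] in logarithmic time. It parallels the bound for triangular matrices in [16].

Replacing $v_0$ by $\max\{v_0,\varepsilon/(2M)\}$ changes the output by at most $\varepsilon/2$. For $t\ge1$ it remains to approximate $(1+e^s)^i$, where $s=\log v_0+\log t\in[-n,n]$ and $n=\log(2M/\varepsilon)$. We have
$$(1+e^s)^i=\Phi(s)+e^{is}\Phi(-s),\qquad\Phi(s)=(1+e^s)^{i-1}.$$

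The function $\Phi$ is bounded, and its first two derivatives are integrable. Multiply it by a fixed smooth bump, dilated to equal one on $[-n,n]$. The product has Fourier transform $O(\min\{n,|\xi|^{-1},|\xi|^{-2}\})$. Hence on $[-n,n]$, up to an error $\varepsilon/4$, the function $(1+e^s)^i$ equals $\int e^{i\xi s}a(\xi)\,d\xi$ with $\|a\|_1\lesssim\log n$ and $a$ supported in $|\xi|\lesssim1/\varepsilon$.

Sample frequencies with density $|a|/\|a\|_1$. The integral and its sample means have Lipschitz constant $O(\varepsilon^{-1}\log n)$. Hoeffding's inequality on a grid of $O(\varepsilon^{-2}n\log n)$ points shows that $O(\varepsilon^{-2}\log^3(n/\varepsilon))$ samples $\xi_j$ give a further error of at most $\varepsilon/4$. As readout functions, take $e^{i\omega t}t^{i\xi_j}$ (set to zero at $t=0$), their conjugates, and the indicator of $t=0$.

**Step 2.** For the lower bound, we find a carrier $\omega$ and a time scale that the eigenvalues miss. Fix a small absolute $\eta>0$, and suppose that a predictor with error at most $1/4$ has dimension $N\le ck\log M$.

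Put $f(t)=(1+t)^i$. Combine the predictions for $z_0=1$ and $z_0=-i$, both with $v_0=1$, and multiply by $e^{-i\omega t}$. For each $\omega$ this gives a sequence $p$ with $|p-f|\le1/2$ on $[0,M)$. It satisfies the recurrence whose roots $\zeta_1,\dots,\zeta_N$ are the eigenvalues of $e^{-i\omega}A$, with multiplicity.

For a power of two $\tau\in[M^{1/8},M^{1/4}]$, put
$$d_j=\max\{|1-\zeta_j|,M^{-1/2}\},\qquad a_j=\min\{d_j\tau,1/(d_j\tau)\}^{1/4}.$$
If $e^{i\omega}$ is the carrier nearest to the $j$th eigenvalue, the sum of $a_j$ over $\tau$ is $O(1)$. For every other carrier $d_j\ge1/k$, and so $a_j\le k^{1/4}M^{-1/32}$. The average of $\sum_ja_j$ over $(\omega,\tau)$ is therefore $O(c+M^{1/40-1/32}\log M)$. For small $c$ and large $M$ we can fix $\omega$ and $\tau$ with
$$\sum_ja_j\le\eta.\tag{10}$$

Call $\zeta_j$ *growing* if $|\zeta_j|>\rho_0:=1+M^{-3/4}$. Call any other root *fast* if $d_j\tau>1$, and *slow* otherwise. Write $\|\cdot\|_{\mathcal A}$ for the sum of the moduli of the Taylor coefficients.

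**Step 3.** We remove the growing and fast roots. For a growing root, put $F_j(s)=1-(s/\zeta_j)^{\lceil M^{4/5}\rceil}$. Then $\|F_j-1\|_{\mathcal A}\le\exp(-M^{1/20}/2)$.

For a fast root, put $n_j=\lceil\tau a_j^2\rceil$ and
$$b_j(s)=\frac1{n_j}\sum_{t<n_j}s^t,\qquad F_j=\frac{b_j-b_j(\zeta_j)}{1-b_j(\zeta_j)}.$$
Here $|1-\zeta_j|=1/(\tau a_j^4)$ and $|\zeta_j|^{n_j}\le2$. Hence $|b_j(\zeta_j)|\le3a_j^2$ and $\|F_j-b_j\|_{\mathcal A}\lesssim a_j^2$.

In both cases $F_j(\zeta_j)=0$. The product $F=\prod F_j$ has degree at most $M/2$. By (10), it differs in $\|\cdot\|_{\mathcal A}$ by $O(\eta)$ from $\prod b_j$, which is an average of shifts of length at most $\eta\tau$.

Apply $F$, as a polynomial in the forward shift, to $p$, and call the result $\tilde p$. It satisfies the recurrence given by the slow roots. Since $|f'(t)|\le1/t$, we have, for small $\eta$,
$$|\tilde p|\le2\ \text{ on }[0,M/2),\qquad|\tilde p-f|\le\tfrac12+O(\eta)\ \text{ on }[\tau,M/2).$$
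As $\log23$ is close to $\pi$, we have $|f(23\tau)-f(\tau)|>1.9$ for large $M$. Therefore
$$|\tilde p(23\tau)-\tilde p(\tau)|\ge1/2.\tag{11}$$

**Step 4.** We show that the slow roots cannot produce (11). For each slow root put $\sigma_j=a_j^2/\tau$, so that $\sigma_j\ge d_j\ge M^{-1/2}$. Define
$$W(s)=\prod_{\rm slow}\frac{s-\zeta_j}{s-1-\sigma_j},\qquad E(s)=(s^{23\tau}-s^\tau)(W(s)-1)=\sum_tE_ts^t.$$

Each factor of $W$ equals $1+(1+\sigma_j-\zeta_j)/(s-1-\sigma_j)$, where $|1+\sigma_j-\zeta_j|\le2\sigma_j$. On the unit circle $|s-1-\sigma_j|\ge\max\{|s-1|,\sigma_j\}$, so the factor has modulus at most $1+d_j/\sigma_j=1+a_j^2$ there.

Put $r(s)=\sum\sigma_j/|s-1-\sigma_j|$. On the unit circle we obtain $|W-1|\lesssim r$ and $|s-1||W'|\lesssim r$. Hence $|E|\lesssim r$ and $|E'|\lesssim\tau r$. For normalized arc length,
$$\|r\|_{L^2}\le\sum\sqrt{\sigma_j}\le\eta\,\tau^{-1/2}.$$
Splitting the coefficients at $t=\tau$ and using the Cauchy–Schwarz inequality gives
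$$\|E\|_{\mathcal A}\lesssim\tau^{1/2}\|E\|_{L^2}+\tau^{-1/2}\|E'\|_{L^2}\lesssim\eta.\tag{12}$$

It remains to control times beyond $M/2$. On the disc of radius $\rho=1+M^{-1/2}/2$, each factor of $W$ is analytic and bounded by $5$. Thus $|E_t|\lesssim5^N\rho^{-t}$.

Next, reduce $s^t$ modulo the polynomial of slow roots by Newton's interpolation formula. The divided difference of order $m$ is at most $\binom tm\rho_0^t$, and the corresponding Newton polynomial has $\mathcal A$-norm at most $3^m$. This gives $|\tilde p(t)|\le2N(3t)^N\rho_0^t$ for $t\ge1$. Since $N\le M^{1/50}\log M$, it follows that $\sum_{t\ge M/2}|E_t\tilde p(t)|=o(1)$ as $M\to\infty$.

The function $(s^{23\tau}-s^\tau)W(s)$ is the polynomial of slow roots times a function analytic on $|s|\le\rho$. Its coefficient sequence therefore annihilates $\tilde p$, all sums being absolutely convergent. By (12),
$$|\tilde p(23\tau)-\tilde p(\tau)|=\Big|\sum_tE_t\tilde p(t)\Big|\le O(\eta)+o(1).$$
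This contradicts (11). $\square$

**Sharpness.** Take $k=1$ and $\varepsilon=1/20$. Then $N_{\rm lin}(M,\varepsilon)\lesssim(\log\log M)^3$, while $N_{\rm eig}(M,5\varepsilon)\gtrsim\log M$. Hence the factor $\log M$ in (6) cannot be replaced by a smaller power of $\log M$, whichever polynomial replaces $N^4$. Larger values of $k$ show that the overhead is multiplicative.

## 5 Predictors with control

Consider $\dot x=f(x)+Hu$, with a scalar input $u\in[-1,1]$ held constant over each sampling period. In sampled form, the predictors of [1] are
$$z_{t+1}=Az_t+Bu_t,\qquad z_0=g(x),\qquad\hat y_t=Cz_t.\tag{13}$$
We allow complex matrices. The error is now the supremum over $x\in X$, all inputs and all $t<M$.

A *two-step procedure* selects $A$, $C$ and $g$ without knowledge of $H$, and then selects $B$. We allow its first step complete knowledge of $f$, $h$ and $X$.

If the input could reach states missing from the uncontrolled data, a failure of this procedure would be no surprise. Item (i) below excludes that explanation.

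**Theorem 3.** *Let $R\ge1$, and let $M$ be odd and sufficiently large in terms of $R$. There are a Hurwitz matrix $D\in\mathbb R^{M\times M}$, a linear observable $h$, a compact convex set $X$ with $e^DX\subset X$, a finite set $\mathcal H\subset\mathbb R^M$, and numbers $\varepsilon>0$ and $N\lesssim R^4\log^3M$ such that the systems $\dot x=Dx+Hu$, $H\in\mathcal H$, have the following properties.*

*(i) For every $H$, all states reachable from the origin at sampling instants belong to $X$.*

*(ii) For every $H$, a predictor (13) of dimension $2N$, with $A$ diagonal and $g$ continuous, has error at most $\varepsilon$.*

*(iii) Let $(A,C,g)$ have dimension $m$. If for every $H\in\mathcal H$ some $B$ gives error at most $R\varepsilon$, even from the single initial condition $x=0$, then $m\ge M/(150N)$.*

**Proof: Step 1.** We construct the systems. With a large absolute constant $c_2$, put
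$$Q=c_2\sqrt{\log M},\qquad\alpha=\frac1{200QR},\qquad\varepsilon=4\alpha,\qquad n=\frac{M-1}2.$$
Choose $N\lesssim\alpha^{-4}\log M$ distinct characters of $\mathbb Z/M\mathbb Z$ satisfying (8) with $\mu=\alpha^2/2$. This is possible because the random characters are distinct with probability at least $1/2$ once $N^2\le M$.

By Hoeffding's inequality, some signs $\sigma_i$ make $p=N^{-1/2}\sum\sigma_i\chi_i$ satisfy $\|p\|_\infty\le Q$. The mean of $|p|^2$ is one. After a cyclic translation of $p$, which keeps $|\sigma_i|=1$, we may assume that
$$\frac1{nM}\sum_{0\le s,t<n}|p(s+t)|^2\ge\frac nM\ge\frac13.\tag{14}$$

Index coordinates modulo $M$, let $\rho=2^{-1/M}$, and set $(Sx)_j=\rho x_{j+1}$ and $h(x)=x_0$. Since $M$ is odd, $S$ has a real logarithm $D$, which is Hurwitz.

The sampled system is $x^+=Sx+bu$, where $b=\int_0^1e^{Ds}ds\,H$. The map $H\mapsto b$ is invertible. Let $\mathcal H$ correspond to the vectors
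$$b=\operatorname{Re}(\chi p)/M,\qquad b=\operatorname{Im}(\chi p)/M,$$
where $\chi$ ranges over all characters. Finally, put
$$X=\Big\{x\in\mathbb R^M:\ \sum_j(|x_j|-2\alpha)_+\le4/\alpha\Big\}.$$
This set is compact, convex and invariant under $S$.

**Step 2.** We prove (i). Group the past inputs by their age modulo $M$. A reachable state is then twice the real or imaginary part of
$$F(j)=\frac1M\sum_{s<M}(\chi p)(j+s)\,u'_s,\qquad u'_s\in[-1,1].$$

For the normalized inner product, the translates of $\chi p$ are unit vectors. By (8), their pairwise products have modulus at most $\alpha^2/2$. Let $J=\{j:|F(j)|>\alpha\}$. Bounding the norm of the Gram matrix by its row sums gives
$$\sum_J|F|^2\le1+\tfrac12\alpha^2|J|\le1+\tfrac12\sum_J|F|^2.$$
Thus $\sum_J|F|^2\le2$ and $\sum_J|F|\le2/\alpha$. The state therefore lies in $X$.

**Step 3.** We prove (ii). Use the $N$ exponentials $\rho^t(\chi\chi_i)(t)$ and their conjugates. Their span contains the impulse response $\rho^tb_t$, so the forced response is reproduced exactly.

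For $x\in X$ put $x'_j=\operatorname{sign}(x_j)(|x_j|-2\alpha)_+$. Predict the free response $\rho^tx_t$ by
$$\rho^t\sum_sx'_s\,(\chi\kappa)(t-s).$$
This function lies in the same span and depends continuously on $x$. Its error is at most $2\alpha+(4/\alpha)(\alpha^2/2)=\varepsilon$.

**Step 4.** We prove (iii). The space $V=\{t\mapsto C(A/\rho)^tB:B\in\mathbb C^m\}$ is shift-invariant and has dimension at most $m$. In this step, $\ell^1$ norms are taken over $[0,M-2]$.

Compare the inputs $u$ and $-u$ at time $M-1$. The real and imaginary parts of the error in the impulse response must each have $\ell^1$ norm at most $R\varepsilon$. Multiply by $\rho^{-t}\le2$ and combine the two vectors $b$ belonging to $\chi$. For every $\chi$ we obtain $v\in V$ with
$$\|\chi p/M-v\|_1\le8R\varepsilon=0.16/Q,\qquad\|v\|_1\le1.16.\tag{15}$$

Let $\Pi$ be the orthogonal projection of $\mathbb C^n$ onto $V|_{[0,n)}$. For a character $\psi$, the function $t\mapsto\sum_{s<n}v(s+t)\overline{\psi(s)}$ belongs to $V$ and is bounded by $\|v\|_1$ on $[0,n)$. Hence
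$$\Big|\frac1n\sum_{s,t<n}v(s+t)\overline{\psi(s+t)}\Big|\le\|v\|_1\frac{\|\Pi\psi\|_2}{\sqrt n}.\tag{16}$$

The mean of $\|\Pi\psi\|_2^2$ over all characters is $\operatorname{tr}\Pi\le m$. We can therefore choose $\chi$ with $\sum_i\|\Pi(\chi\chi_i)\|_2\le N\sqrt m$. For this $\chi$ define
$$\mathcal L(y)=\frac1n\sum_{s,t<n}y(s+t)\,\overline{(\chi p)(s+t)}.$$

We have $|\mathcal L(y)|\le Q\|y\|_1$ for every $y$. By (14), $\mathcal L(\chi p/M)\ge1/3$. By (16), $|\mathcal L(v)|\le\|v\|_1\sqrt{Nm/n}$. Together with (15), these bounds give
$$\frac13\le0.16+1.16\sqrt{Nm/n}.$$
Thus $m\ge n/(49N)\ge M/(150N)$. $\square$

**Size of the loss.** The bound in (iii) is optimal up to the factor $N$. Indeed, let $A$ have the $M$th roots of unity as eigenvalues. Then the first step can reproduce every free response, and the second can copy any impulse response. This comes within a factor two of the error of every predictor (13).

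**Source of the loss.** In this example, free responses consist of a few spikes plus a small remainder, and many different sets of frequencies approximate them equally well. The impulse response must be approximated in $\ell^1$, which requires the particular frequencies that the input excites. The uncontrolled system does not identify them.

## 6 Conclusion

For sampled uniform prediction on a compact forward-invariant set, optimally chosen eigenfunctions of the kind constructed in [1] are within a polylogarithmic factor in dimension of every predictor with a linear readout. At fixed relative accuracy, allowing a factor five in the error and a polynomial dependence on the competing dimension, the exact power of $\log M$ is one. With control, selecting the eigenvalues jointly with the input matrix can save an exponential factor over any two-step procedure.

We have not determined the optimal power of $\log M$ in the nearly linear bound (5). At fixed relative accuracy it lies between one and two. Our results also do not bound the regularity of the boundary functions or the amount of data needed to learn them.
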